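# On the Gain of Relay Coding for Secure Single-Source Multiple Unicast Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends independent messages to $m$ destinations over a directed network with unit-capacity edges. Only the source has randomness, and the messages must be perfectly hidden from an adversary who reads any $k$ edges. Without the adversary, routing is optimal. This paper studies the rate that is lost, in her presence, if the relays only copy and forward symbols on a fixed schedule. Three regimes appear.

1. For $k=1$ nothing is lost, on any network.
2. For fixed $k\ge2$ and acyclic networks, the worst-case loss factor is unbounded but polylogarithmic. It lies between $(\log m)^{\Omega(k/\log k)}$ and $O(\log^k m)$.
3. The worst-case factor is exactly $m$, the largest possible value, if $k\ge2$ and cycles are allowed. It is also $m$ on acyclic networks if $k\ge1+\lceil\log_2m\rceil$.

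The polylogarithmic upper bound rests on a covering theorem for Steiner trees in acyclic graphs. It is also shown that, on acyclic networks, the cut-set outer bound is achieved by codes in which each symbol sent by a relay combines at most $k$ inputs.

## I. Introduction

When one source has a separate message for each of several destinations, routing achieves the capacity region [5]. Agarwal, Cardone and Fragouli [1] observed that secrecy changes this. Their capacity-achieving scheme for two destinations, and their two-phase scheme for general networks, both use network coding to multicast keys. The benefit of coding under a secrecy constraint, in networks that otherwise have no use for it, is a recurring question in their work [1], [3].

Coding can take place at the endpoints or at the relays. The first kind can be deployed over an existing packet network, while the second cannot. We therefore allow arbitrary operations at the source and the destinations, and ask how much more is gained by coding at the relays.

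### A. Related Work

Secure network coding was introduced by Cai and Yeung [4] for multicast traffic. For multiple unicast from one source, [1] gives a cut-set outer bound and achieves it for two destinations; see also [6]. The companion paper [2] treats separable networks when $k=1$ or $m=3$. Our codes obtain secrecy by precoding a generic linear code at the source, as in [1] and in Cui, Ho and Kliewer [7]. A region of the same form arises in multi-source network error correction [8].

Without secrecy, the gain of coding over forwarding for multicast is governed by Steiner tree packing [9], [10]. Langberg, Sprintson and Bruck [11] bounded the number of nodes that need to code. We are not aware of earlier general bounds on the gain for the present problem.

Our pruning argument is modelled on a theorem of Lovász on bipartite graphs with surplus [13]. Our covering theorem is an approximate Steiner version of Edmonds' theorem on disjoint branchings [12]. Independent random deletion of edges, as in [14], gives such a covering with a loss polynomial in the path length. To make the loss polylogarithmic we combine three known ideas: shadow removal [15], [16], the covering of small independent sets in sparse graphs [19], and a hierarchy of low-degree vertices in the style of Kirkpatrick [20].

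### B. Contributions

Let $\Gamma(k,m)$ be the worst-case coding gain over acyclic networks, and $\Gamma^\circ(k,m)$ the worst case when cycles are allowed.

1. We prove that $\Gamma(1,m)=\Gamma^\circ(1,m)=1$. More generally, the outer bound of [1] is achievable, and on acyclic networks no edge needs to combine more than $k$ inputs (Theorem 2).
2. We prove that $\Gamma(k,m)\le(1800\,k^2\log_2 2km)^k$, regardless of the size of the network (Theorem 4). This is our main result.
3. We prove that $\Gamma^\circ(k,m)=m$ for $k\ge2$, and that $\Gamma(k,m)=m$ for $k\ge1+\lceil\log_2m\rceil$ (Theorem 8).
4. For fixed $k\ge2$ we prove that $\Gamma(k,m)=\Omega\big((\log m/\log\log m)^{\sigma_k}\big)$, where $\sigma_k\ge(k-1)/(1+\lceil\log_2k\rceil)$ (Theorem 9). The exponent of $\log m$ is thus determined up to a factor $O(\log k)$.

### C. Paper Organization

Section II describes the model. Section III expresses the rates achievable by forwarding as a packing problem. Section IV gives the capacity-achieving scheme, and Section V the forwarding scheme for acyclic networks. Section VI constructs networks with a large gain. Section VII compares the regimes and states what remains open.

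## II. Setup and Problem Formulation

We write $[m]=\{1,\dots,m\}$, $[x]^+=\max\{x,0\}$ and $R_{\mathcal A}=\sum_{i\in\mathcal A}R_i$. Logarithms are to base 2, and entropies are measured in $q$-ary symbols.

A network is a directed graph with edge set $\mathcal E$, possibly with parallel edges. Each edge carries one symbol of $\mathbb F_q$ per time slot. The source $S$ has no incoming edges, and the destinations $D_1,\dots,D_m$ have no outgoing edges. The source holds independent uniform messages $W_1,\dots,W_m$ and unlimited private randomness. Every symbol sent by another node is a function of the symbols that it received earlier. The adversary reads everything sent on a fixed, unknown set $Z$ of at most $k\ge1$ edges.

**Definition 1 (Secure Capacity Region).** A tuple $R$ is achievable if, for some number $n$ of slots, there is a code with $H(W_i)=nR_i$ in which each $D_i$ decodes $W_i$ without error, and the symbols on any $k$ edges are independent of $(W_1,\dots,W_m)$. The closure of the set of achievable tuples is $\mathcal C$.

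**Definition 2 (Forwarding and Coding Gain).** In a *forwarding code*, every symbol sent by a relay is a copy of a symbol that it has received, according to a schedule fixed in advance. Edges may be idle. The corresponding region is $\mathcal F$. The *coding gain* is the least $\gamma\ge1$ with $\mathcal C\subseteq\gamma\mathcal F$. Its supremum over acyclic networks with at most $m$ destinations is $\Gamma(k,m)$, and its supremum when cycles are allowed is $\Gamma^\circ(k,m)$.

Let $M_{\mathcal A}$ be the min-cut between $S$ and $\{D_i:i\in\mathcal A\}$. By [1, Theorem 1],
$$
\mathcal C\subseteq\mathcal O:=\{R\ge0:\ R_{\mathcal A}\le[M_{\mathcal A}-k]^+\ \ \forall\mathcal A\subseteq[m]\}.\tag{1}
$$
This also holds with cycles. The symbols on a minimum cut determine $W_{\mathcal A}$, while those on $k$ of its edges are independent of $W_{\mathcal A}$.

A *rooted digraph* is a digraph with a distinguished set of vertices without parents, called roots. We use the following terms.

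- A vertex set $T$ is *rooted* if each of its vertices is reached from a root by a path inside $T$.
- A *packing* assigns weights $x_T\ge0$ to the rooted sets, with $\sum_{T\ni v}x_T\le1$ for every vertex $v$.
- $\mathrm{cl}(X)$ is the set of vertices $v$ such that every path from a root to $v$ meets $X$. It contains $X$.
- $r(X)$ is the largest number of vertex-disjoint paths from the roots to $X$.

By Menger's theorem, $r(X)=\min\{|Y|:X\subseteq\mathrm{cl}(Y)\}$. The function $r$ is the rank function of a matroid [22].

The *edge graph* of a network has vertex set $\mathcal E$. The edge $e$ is a parent of $e'$ if $\mathrm{head}(e)=\mathrm{tail}(e')$, and the roots are the edges leaving $S$. A set of edges *reaches* $\mathcal A$ if it contains an edge into some $D_i$ with $i\in\mathcal A$.

## III. The Forwarding Region

**Lemma 1.** *A tuple $R\ge0$ belongs to $\mathcal F$ if and only if the edge graph has a packing such that*
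$$
R_{\mathcal A}\le\sum_{T\text{ reaches }\mathcal A,\ T\cap Z=\emptyset}x_T\qquad\forall\mathcal A\subseteq[m],\ |Z|\le k.\tag{2}
$$
*The packing can be chosen to use only sets with exactly one root.*

*Proof.* Consider a forwarding code with $n$ slots. To each symbol sent by $S$, assign the set of edges that carry a copy of it, with weight $1/n$. This is a packing of sets with one root. By secrecy, $W_{\mathcal A}$ has entropy $nR_{\mathcal A}$ given the symbols on $Z$. It is determined once we add the symbols that reach $\mathcal A$ and avoid $Z$. This gives (2), which defines a closed region.

Conversely, the feasible pairs $(x,R)$ form a rational polyhedron, so we may take all $nx_T$ and $nR_i$ to be integers. We work over a large extension field, whose elements are sent as blocks of symbols. Along each $T$ the source sends $nx_T$ elements. Let $\xi$ be the vector of all these elements. Destination $D_i$ computes $nR_i$ linear combinations of the coordinates that it receives. Together these combinations form a vector $B\xi$.

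Fix $Z$. By (2) and Hall's theorem, the rows of $B$ can be matched to distinct coordinates that are received by the corresponding destinations and are not seen on $Z$. Hence the unseen columns of $B$ have full row rank for generic coefficients. Over a large field, one choice of coefficients works for all $Z$.

The source draws $\xi$ uniformly among the solutions of $B\xi=(W_1,\dots,W_m)$. Then $\xi$ is uniform, and $B\xi$ is independent of the coordinates seen on $Z$. Pipelining many independent batches makes the delay negligible. ∎

In particular $\mathcal F$ is convex. Using $M_{\{i\}}$ disjoint paths, a single destination achieves $[M_{\{i\}}-k]^+$. Time-sharing and (1) then give
$$
\Gamma(k,m)\le\Gamma^\circ(k,m)\le m.\tag{3}
$$

## IV. Capacity-Achieving Scheme with at Most $k$ Inputs per Edge

**Theorem 2.**

*(a) If $k=1$, then $\mathcal F=\mathcal C=\mathcal O$ for every network.*

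*(b) On an acyclic network, $\mathcal O$ is achieved by time-sharing among scalar linear codes, over an extension field, in which each edge leaving a relay combines at most $k$ incoming edges.*

*(c) For every network and every $k$, we have $\mathcal C=\mathcal O$.*

We first reduce to integer rates. Discard the destinations with $M_{\{i\}}\le k$, so that the constraints become $R_{\mathcal A}\le M_{\mathcal A}-k$ for nonempty $\mathcal A$.

Suppose that a vertex of this polytope has fractional coordinates. Each fractional index $i$ lies in a tight set and hence, by submodularity of $M$, in a smallest tight set $\mathcal A_i$. Choose $i$ with $\mathcal A_i$ minimal. As $R_{\mathcal A_i}$ is an integer, $\mathcal A_i$ contains another fractional index $j$, and $\mathcal A_j=\mathcal A_i$. Every tight set then contains both indices or neither. Rate can thus be moved between $i$ and $j$ in both directions, which is impossible at a vertex.

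We may therefore fix an integer tuple $R\in\mathcal O$, and discard the destinations of rate zero. Add each $D_i$ to the edge graph as a vertex whose parents are its incoming edges. For a vertex set $U$ without roots, let $\partial U$ be the set of vertices outside $U$ that have a child in $U$, and let
$$
\phi(U)=|\partial U|-\sum_{D_i\in U}R_i .
$$
The function $\phi$ is submodular, since $|U\cup\partial U|$ is. The set $\partial U$ separates $S$ from the destinations in $U$, so
$$
\phi(U)\ge k\quad\text{whenever $U$ contains a destination.}\tag{4}
$$

**Lemma 3.** *Arcs can be deleted so that (4) still holds and every $e\in\mathcal E$ has at most $k$ parents.*

*Proof.* Delete arcs for as long as (4) is preserved. Suppose that $e$ is left with parents $p_1,\dots,p_d$, where $d\ge1$. The arc from $p_j$ to $e$ cannot be deleted. Hence there is a set $U_j$, containing $e$ and a destination, such that $\phi(U_j)=k$, $p_j\notin U_j$, and $e$ is the only child of $p_j$ in $U_j$.

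Among the root-free sets that contain $e$, let $I$ be an inclusion-minimal minimizer of $\phi$. Then $\phi(I)\le k$. By (4),
$$
\phi(I\cap U_j)\le\phi(I)+\phi(U_j)-\phi(I\cup U_j)\le\phi(I),
$$
so $I\subseteq U_j$ for every $j$. Thus each $p_j$ lies in $\partial I$ and has $e$ as its only child in $I$.

If $I$ contains no destination, then $d\le|\partial I|=\phi(I)\le k$. Otherwise $k\le\phi(I\setminus\{e\})\le\phi(I)-d+1$, so $d\le1$. ∎

*Proof of Theorem 2.* We use the graph given by Lemma 3.

(a) Every edge has at most one parent, so the edges that descend from different roots form disjoint rooted sets. Give each of these sets weight one. Apply (4) to the destinations in $\mathcal A\neq\emptyset$ together with their non-root ancestors. It shows that at least $R_{\mathcal A}+1$ of the sets reach $\mathcal A$. A tapped edge lies in at most one of them, so (2) holds.

(b) Replace $D_i$ by $R_i$ copies, and let $K$ be the set of all copies. Put independent uniform field elements on the roots, and let every other vertex carry a linear combination of its parents. In an acyclic graph and over a large field, the coefficients can be chosen so that the coding vectors of every set $X$ have rank $r(X)$ [5], [22]. We claim that
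$$
r(K\cup Z)=|K|+r(Z)\qquad\text{for all }Z\subseteq\mathcal E,\ |Z|\le k.\tag{5}
$$
Let $K\cup Z\subseteq\mathrm{cl}(Y)$. If $K\subseteq Y$, then $Y\setminus K$ separates $Z$ from the roots, so $|Y|\ge|K|+r(Z)$. Otherwise, let $\mathcal A$ index the destinations that have a copy outside $Y$. Apply (4) to the vertices from which these destinations can be reached while avoiding $Y\cap\mathcal E$. This gives $|Y\cap\mathcal E|\ge R_{\mathcal A}+k$. Since $Y$ also contains $|K|-R_{\mathcal A}$ copies, we get $|Y|\ge|K|+k$. This proves (5).

By (5), the values on $K$ are uniform and independent of those on $Z$. The source draws the root values uniformly, subject to the values on $K$ being the messages.

(c) Expand the network over $n$ slots, keeping a single source and a single copy of each destination. The result is acyclic, and its min-cuts are at least $(n-|\mathcal E|)M_{\mathcal A}$. The adversary reads at most $kn$ of its edges. Apply (b) with $kn$ in place of $k$, and let $n\to\infty$. ∎

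## V. Forwarding Scheme for Acyclic Networks

**Theorem 4.** *On every acyclic network, $\mathcal O\subseteq(1800\,k^2\log 2km)^k\,\mathcal F$. In particular, $\Gamma(k,m)\le(1800\,k^2\log 2km)^k$.*

A forwarded symbol is exposed if any one of its copies is tapped. We need symbols that reach many destinations and yet miss the tapped edges. The following theorem provides them.

**Theorem 5.** *Let $H$ be an acyclic rooted digraph in which every vertex is reachable from a root. Suppose that at most $N$ vertices are roots or have two or more parents. Then there is a random rooted set $T$ such that*
$$
\Pr[\,t\in T,\ T\cap X=\emptyset\,]\ge(90\,k^2\log 2N)^{-k}
$$
*for every set $X$ with $|X|\le k$ and every vertex $t$ with $r(X\cup\{t\})>r(X)$.*

Following [17], call $Z$ *closest* if no set $Y\ne Z$ with $|Y|\le|Z|$ satisfies $Z\subseteq\mathrm{cl}(Y)$. The next lemma is proved in Appendix A. Parts (a) and (b) are standard, and (c) is related to a hitting lemma in [18].

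**Lemma 6.** *Let $H$ be as in Theorem 5.*

*(a) Every $X$ is contained in $\mathrm{cl}(Z)$ for some closest $Z$ with $|Z|=r(X)$.*

*(b) If $Z$ is closest and $z\in Z$, then $z$ is a root or has two or more parents, and some path from a root to $z$ avoids $Z\setminus\{z\}$.*

*(c) Every path from a root to a vertex $z$ contains a set of at most $k$ vertices, other than $z$, that meets every closest $C$ with $|C|\le k$ and $z\in\mathrm{cl}(C)\setminus C$.*

*Proof of Theorem 5.* The construction does not depend on $X$ or $t$. For the analysis, fix them and take $Z$ from Lemma 6(a). Then $t\notin\mathrm{cl}(Z)$, and every rooted set that avoids $Z$ also avoids $X$. Add an auxiliary vertex $s$ as a parent of all the roots.

**Step 1: choosing the candidates for deletion.** This is the shadow removal step. Colour each vertex black independently with probability $1/(k+1)$. Start with the roots and the vertices that have two or more parents. For every entirely black closest set $C$ with $|C|\le k$, discard the vertices of $\mathrm{cl}(C)\setminus C$. Let $V_0$ be the set that remains.

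For each $z\in Z$, apply Lemma 6(c) to the path from Lemma 6(b). This selects at most $k^2$ vertices, all outside $Z$. With probability at least
$$
(k+1)^{-k}\Big(1-\frac1{k+1}\Big)^{k^2}\ge\big(\mathrm e(k+1)\big)^{-k},\tag{6}
$$
all of $Z$ is black and no selected vertex is. In that case $\mathrm{cl}(Z)\setminus Z$ is discarded and no vertex of $Z$ is, so
$$
V_0\cap\mathrm{cl}(Z)=Z.\tag{7}
$$
We condition on a colouring for which (7) holds.

**Step 2: building a hierarchy.** This step is deterministic. A *level-0 feeder* of $v\in V_0$ is a vertex of $V_0\cup\{s\}$, other than $v$, that has a path to $v$ with no interior vertex in $V_0$. For $j=0,1,\dots$ we proceed as follows.

- Give each $v\in V_j$ a list $\Lambda_j(v)$ of $k+1$ of its level-$j$ feeders, or of all of them if there are fewer.
- Let $H_j$ be the acyclic graph on $V_j\cup\{s\}$ in which the parents of $v$ are $\Lambda_j(v)$.
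- Let $L_j$ be the set of vertices of $V_j$ that occur in at most $2(k+1)$ of these lists, and put $V_{j+1}=V_j\setminus L_j$.
- A *level-$(j+1)$ feeder* of $v\in V_{j+1}$ is a vertex of $V_{j+1}\cup\{s\}$, other than $v$, that has a path to $v$ in $H_j$ with all its interior vertices in $L_j$.

The lists have total size at most $(k+1)|V_j|$, so $|V_{j+1}|<|V_j|/2$ whenever $V_j\ne\emptyset$. Hence $V_J=\emptyset$ for $J=\lfloor\log N\rfloor+1$. We claim that
$$
\text{every list, at every level, has a member outside }Z.\tag{8}
$$
Since $|Z|\le k$, it suffices to find a feeder outside $Z$. At level 0, (7) and Lemma 6(b) give a path from $s$ to $v$ that avoids $Z$ before $v$. Its last vertex in $V_0\cup\{s\}$ before $v$ is such a feeder. At level $j+1$, walk backwards from $v$ in $H_j$ through list members outside $Z$, and stop at the first one that is not in $L_j$.

The same walk assigns to each $u\in L_j$ a vertex $\pi(u)\in(V_{j+1}\cup\{s\})\setminus Z$. From $\pi(u)$ one reaches $u$ in $H_j$ through vertices of $L_j$.

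**Step 3: deleting from the top level down.** Mark each vertex of $V_0$ independently with probability $\epsilon=1/(5kJ+1)$. The vertex $s$ is unmarked. Put $A_J=\{s\}$. For $j=J-1,\dots,0$:

- Let $B_j$ consist of $A_{j+1}$ and of the vertices of $L_j$ that can be reached from $A_{j+1}$ in $H_j$ through vertices of $L_j$.
- Obtain $A_j$ from $B_j$ by removing each marked $u\in L_j$ for which every level-$j$ list containing $u$ also contains an unmarked vertex of $B_j$.

Decisions at one level are never revised, so $A_0\cap(V_j\cup\{s\})=A_j$.

We show by downward induction that every $v\in A_j\setminus\{s\}$ has a member of $\Lambda_j(v)$ in $A_j$. First, every $v\in B_j\setminus\{s\}$ has a member of $\Lambda_j(v)$ in $B_j$. For $v\in L_j$ this holds by definition. For $v\in A_{j+1}$, induction gives a feeder in $A_{j+1}$, and the corresponding path of $H_j$ lies in $B_j$. Second, a list that loses a member keeps an unmarked vertex of $B_j$, and unmarked vertices are not removed.

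Let $T$ be the set of vertices of $H$ that remain reachable from the roots after $V_0\setminus A_0$ is deleted. This is a rooted set. Since $H_0$ is acyclic, following list members inside $A_0$ always leads back to $s$. Hence $A_0\setminus\{s\}\subseteq T$.

**Step 4: the probability of success.** We choose *witnesses* outside $Z$, without looking at the marks. Take a path from $s$ to $t$ that avoids $Z$, and let the first witness $u_0$ be its last vertex in $V_0\cup\{s\}$. Next, for each $j$, each $z\in Z\cap L_j$ and each level-$j$ list containing $z$, use (8) to pick a member of that list outside $Z$.

There are at most $1+2k(k+1)\le5k^2$ witnesses. Let $Q$ consist of them and of their iterates under $\pi$. Each application of $\pi$ raises the level, so $|Q\setminus\{s\}|\le5k^2J$. Also $Q\cap Z=\emptyset$. Therefore, with probability at least
$$
\epsilon^k(1-\epsilon)^{5k^2J}\ge\big(\mathrm e(5kJ+1)\big)^{-k},\tag{9}
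$$
all of $Z$ is marked and no vertex of $Q$ is.

Suppose that this happens. If $u\in Q\cap L_j$ and $\pi(u)\in A_{j+1}$, then $u\in B_j$, and $u$ is not removed. By downward induction, $Q\subseteq A_0$. In particular $u_0\in A_0$, so $t\in T$.

Now let $z\in Z\cap L_j$. Every level-$j$ list containing $z$ contains a witness, which is unmarked and lies in $A_j\subseteq B_j$. Since $z$ is marked, $z\notin A_j$. Thus $T\cap Z=\emptyset$.

Finally, multiply (6) and (9), and use $\mathrm e^2(k+1)(5kJ+1)\le90k^2J$ and $J\le\log2N$. ∎

*Proof of Theorem 4.* Discard the destinations with $M_{\{i\}}\le k$. We use the following theorem of [11]: if each of $m$ destinations in an acyclic unit-capacity network has min-cut at least $h$, then some multicast code of rate $h$ has at most $h^3m^2$ relays with an outgoing edge that depends on more than one incoming edge.

Give every edge its own tail and head nodes, and join consecutive edges by new edges. Apply the theorem to this network with $h=k+1$. At each original edge that does not code, keep only the parent that it uses. The code still works, so each destination still has $k+1$ disjoint paths. Let $H$ be the union of these paths in the edge graph. It satisfies the assumptions of Theorem 5 with
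$$
N=(k+1)m+(k+1)^3m^2,\qquad\log2N\le5\log2km .
$$
The edges of $H$ entering $D_i$ have rank $k+1$. So, for any set of at most $k$ vertices of $H$, one of these edges increases its rank. By Theorem 5, for every $i$ and every tapped set $Z$, the set $T$ reaches $D_i$ and avoids $Z$ with probability at least
$$
p=(450\,k^2\log2km)^{-k}.
$$
The distribution of $T$ is a packing, because its total weight is one.

Let $R\in\mathcal O$. By the max-flow min-cut theorem, there is a packing of paths that sends weight $R_i$ to each $D_i$. At most weight $k$ of it meets $Z$. For the average of the two packings and $\mathcal A\neq\emptyset$, the right side of (2) is at least
$$
\tfrac12\big([R_{\mathcal A}-k]^++p\big)\ge\frac{p}{2(k+1)}R_{\mathcal A}.
$$
Here the second term suffices if $R_{\mathcal A}\le k+1$, and the first suffices otherwise. The theorem follows from Lemma 1 and $2(k+1)\le4^k$. ∎

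**Remark 1.** There are at most $m(N+1)^k$ pairs of a destination and a closest set of size at most $k$. A union bound over independent samples of $T$ gives a statement about graphs alone. Suppose that each of $m$ destinations in an acyclic network has $k+1$ edge-disjoint paths from $S$. Then there is a family of at most $(450k^2\log2km)^{k+1}$ trees directed away from $S$ such that, for any destination and any $k$ edges, some tree contains the destination and none of the edges. If every node other than $S$ has $k+1$ such paths, Edmonds' theorem [12] gives $k+1$ trees.

## VI. Networks with a Large Coding Gain

All our examples are instances of one construction.

**Lemma 7.** *Let $H$ be a rooted digraph and let $j\le k-1$. For each $i\in[m]$, let $Z_i$ be a set of $j$ vertices and $t_i$ a vertex with $r(Z_i\cup\{t_i\})=j+1$. Suppose that every packing of sets with one root satisfies*
$$
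\frac1m\sum_{i=1}^m\ \sum_{T\ni t_i,\ T\cap Z_i=\emptyset}x_T\le\rho.\tag{10}
$$
*Then some network with $m$ destinations has coding gain at least $1/\rho$. It is acyclic if $H$ is.*

*Proof.* Turn each vertex $v$ into an edge $(v^-,v^+)$, with $v^-=S$ if $v$ is a root. Turn each arc $uv$ into an edge $(u^+,v^-)$. Join $v^+$ to $D_i$ for every $v\in Z_i\cup\{t_i\}$, and add $k-j$ direct edges from $S$ to each $D_i$.

For nonempty $\mathcal A$ we have $M_{\mathcal A}\ge j+1+(k-j)|\mathcal A|\ge k+|\mathcal A|$. Hence $(1,\dots,1)\in\mathcal C$ by Theorem 2.

Now apply (2) with $\mathcal A=\{i\}$, letting the adversary tap $Z_i$ and the direct edges to $D_i$. By (10), every tuple in $\mathcal F$ has average rate at most $\rho$. ∎

### A. Networks on Which Forwarding Is No Better than Time-Sharing

**Theorem 8.** *If $k\ge2$, then $\Gamma^\circ(k,m)=m$. If $k\ge1+\lceil\log m\rceil$, then $\Gamma(k,m)=m$.*

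*Proof.* By (3), it suffices to verify (10) with $\rho=1/m$.

For the first claim, take vertices $v_0,\dots,v_m$. The roots are $v_0$ and $v_m$, and every other $v_i$ has parents $v_{i-1}$ and $v_{i+1}$. Put $t_i=v_{i-1}$ and $Z_i=\{v_i\}$. These two vertices are reached by disjoint paths from the two ends. The only set with one root that contains $t_i$ and avoids $Z_i$ is $\{v_0,\dots,v_{i-1}\}$. These $m$ sets are distinct and all contain $v_0$, so their total weight is at most one.

For the second claim we use a binary tree, as in the lower bound of [21]. Let $d=\lceil\log m\rceil$. The vertices are the binary strings of length at most $d$. Those of length $d$ are the roots, and every other string $a$ has parents $a0$ and $a1$.

Assign a different root to each $i$. Let $t_i$ be the empty string, and let $Z_i$ consist of the $d$ siblings of the vertices on the path from that root to $t_i$. The siblings are reached inside disjoint subtrees that miss this path, so the rank condition holds. A rooted set that contains $t_i$ and avoids $Z_i$ must contain the root assigned to $i$. Thus a set with one root counts for at most one $i$. All the sets that count contain the empty string, so their total weight is at most one. ∎

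### B. Acyclic Networks with a Fixed Number of Tapped Edges

**Theorem 9.** *For every $k\ge2$ there is a constant $c_k>0$ such that, for all large $m$,*
$$
\Gamma(k,m)\ge c_k\Big(\frac{\log m}{\log\log m}\Big)^{\sigma_k},\qquad\sigma_k=\sum_{w=2}^k\frac1{1+\lceil\log w\rceil}.
$$

The proof uses recursively defined *blocks*. Fix an integer $b\ge2$. A block consists of new vertices and is attached to an existing vertex set $P$. It contains vertex sets called *routes*, and each route has a subset called its *exit*.

The block $\mathcal B_0$ is a single vertex with parent set $P$. This vertex is both its only route and the exit of that route.

Given a block $\mathcal B$ and an integer $\tau$, the block $\mathcal B[\tau]$ is built in $\tau$ stages. The set $P$ is the *station* of depth 0. To each station of depth $\ell<\tau$, attach $b$ disjoint copies of $\mathcal B$. For every choice of two routes in two different copies, the union of their exits is a station of depth $\ell+1$. A route of $\mathcal B[\tau]$ is obtained by making $\tau$ such choices in succession. It is the union of the $2\tau$ chosen routes, and its exit is the last station.

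For $d\ge1$ put
$$
\mathcal B_d=\mathcal B_{d-1}[b],\qquad\mathcal B_d^*=\mathcal B_{d-1}[b^2].
$$
By induction, each route of either block splits into $2^d$ disjoint paths, which we call *lanes*. Each lane starts at a vertex with parent set $P$ and ends in the exit. A route of $\mathcal B_d^*$ has $2^db^{d+1}$ vertices, and it is specified by at most $2^{d+1}b^{d+1}$ choices among $b$ copies.

The next lemma, proved in Appendix B, says that a rooted set cannot often cross a route without occupying almost all of it.

**Lemma 10.** *Let $T$ be a rooted set in a graph containing a copy of $\mathcal B_d^*$. Choose a route of this copy uniformly, and then a vertex $z$ of the route uniformly. The probability that $T$ meets the exit and $z\notin T$ is at most $(3d+1)/b$.*

*Proof of Theorem 9.* For $2\le w\le k$, put $d_w=\lceil\log w\rceil$ and
$$
b_w=\Big\lfloor\big(c\log m/\log\log m\big)^{1/(d_w+1)}\Big\rfloor ,
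$$
where $c>0$ depends only on $k$. Let *block $w$* be $\mathcal B^*_{d_w}$ with parameter $b_w$.

Start with $k$ roots and attach block $k$ to them. To each of its exits attach a copy of block $k-1$, and continue down to block 2. A destination $i$ is a sequence of routes through successive blocks, together with one vertex $z_w$ in each route. The logarithm of the number of destinations is $O_k(\sum_wb_w^{d_w+1}\log b_w)$, which is at most $\log m$ if $c$ is small.

Put $Z_i=\{z_k,\dots,z_2\}$, and start a path at each root. When $w$ disjoint paths arrive at block $w$, extend them along $w$ lanes of the chosen route, including the lane of $z_w$. This is possible because $2^{d_w}\ge w$. Stop one path at $z_w$, and let the others continue to the exit. Let $t_i$ be the end of the single path that leaves block 2. Then $r(Z_i\cup\{t_i\})=k$.

A rooted set $T$ that contains $t_i$ meets the exit of every chosen route. Choose $i$ uniformly and apply Lemma 10 to each block, conditionally on the earlier choices. This gives
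$$
\Pr_i[\,t_i\in T,\ T\cap Z_i=\emptyset\,]\le\prod_{w=2}^k\frac{3d_w+1}{b_w}.
$$
There are $k$ roots, so a packing of sets with one root has total weight at most $k$. Hence (10) holds with $\rho=k\prod_w(3d_w+1)/b_w$, and Lemma 7 completes the proof. ∎

## VII. Comparisons and Open Questions

### A. Coding Across Sessions and Coding at the Relays

Theorem 2(a) does not say that the sessions can be treated separately. Let $k=1$, and give each destination a direct edge from $S$. Add one edge from $S$ to a relay that feeds all the destinations. Forwarding achieves $(1,\dots,1)$, by sending one common key through the relay. If each symbol may reach only one destination, then (2) limits the sum rate to one. Against one tapped edge, sharing symbols across sessions can thus be worth a factor $m$, while coding at the relays is worth nothing.

### B. Acyclic and Cyclic Networks

For fixed $k\ge2$, allowing cycles raises the worst-case gain from polylogarithmic in $m$ to exactly $m$, although the capacity region is given by the same formula. Step 3 in Section V shows why. In an acyclic graph, a vertex is reachable if it and all the other surviving vertices keep a surviving parent. In a graph with cycles, this local condition is not enough.

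### C. Open Questions

Two gaps remain for acyclic networks. For fixed $k\geq2$, the exponent of $\log m$ lies between $\sigma_k$ and $k$, and we do not determine it. For growing $k$, Theorem 4 gives $\Gamma(k,m)=m^{o(1)}$ when $k=o(\log m/\log\log m)$, whereas Theorem 8 gives $\Gamma(k,m)=m$ from $k=1+\lceil\log m\rceil$ onwards. The transition is therefore located only up to a factor of order $\log\log m$.

## Appendix A: Proof of Lemma 6

(a) Among the sets $Z$ of size $r(X)$ with $X\subseteq\mathrm{cl}(Z)$, choose one for which $\mathrm{cl}(Z)$ is maximal. Suppose that $|Y|\le|Z|$ and $Z\subseteq\mathrm{cl}(Y)$. Then $\mathrm{cl}(Z)\subseteq\mathrm{cl}(Y)$, so $|Y|=r(X)$ and the two closures are equal.

Consider the vertices of this closure that are roots or have a parent outside it. They lie in both $Y$ and $Z$, and they already separate $X$ from the roots. By minimality of the size, $Y=Z$.

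(b) If $z$ had exactly one parent, we could replace $z$ by that parent. If every path to $z$ met $Z\setminus\{z\}$, we could drop $z$. Both contradict the assumption that $Z$ is closest.

(c) As in [17], give each vertex $v$ a twin $v'$ with the same parents and no children. The twin of a root is a root. Spans below refer to the matroid with rank function $r$. A closest set $C$ has $r(C)=|C|$ and the following two properties.

- If $v\in\mathrm{cl}(C)\setminus C$, then $v'\in\mathrm{cl}(C)$, so $v'$ is in the span of $C$.
- If $v\in C$, then $v'$ is not in the span of $C$. Otherwise some $Y$ with $|Y|\le|C|$ separates $C\cup\{v'\}$ from the roots. Its original vertices separate $C$, so $Y=C$. But (b) gives a path to $v'$ that avoids $C$.

Let $P$ be the given path. Every set $C$ in the statement meets $P$ before $z$. Record the last vertex of $P$ in $C$. All later vertices of $P$ lie in $\mathrm{cl}(C)\setminus C$, since otherwise $z$ could be reached while avoiding $C$.

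Let $p_1,\dots,p_a$ be the distinct recorded vertices in their order along $P$, let $C_j$ be a set that records $p_j$, and put $p_{a+1}=z$. The span of $C_j$ contains $p'_{j+1},\dots,p'_{a+1}$ but not $p'_j$. Also $r(\{z'\})=1$. Hence $p'_2,\dots,p'_{a+1}$ are $a$ independent elements in the span of $C_1$, and $a\le k$. ∎

## Appendix B: Proof of Lemma 10

For a copy of a block, choose a route and a vertex $z$ of it uniformly. Let $\delta$ be the probability that $T$ misses the exit. Let $\nu$ be the probability that $T$ meets the exit and $z\notin T$. Then $\Pr[z\notin T]\le\nu+\delta$.

Suppose that $\nu\le\alpha+\delta$ holds in every copy of $\mathcal B$. We show that every copy of $\mathcal B[\tau]$ satisfies
$$
\nu\le\alpha+2\sqrt{\delta/\tau}+2/b.\tag{11}
$$

Let $P_0,\dots,P_\tau$ be the stations of the random route. Let $I_\ell$ be the indicator that $T$ meets $P_1,\dots,P_{\ell-1}$, with $I_1=1$. Every station separates the later ones from the roots. So if $T$ misses one station, it misses all later ones.

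Condition on the first $\ell-1$ stages. Let $\delta_1,\dots,\delta_b$ be the values of $\delta$ in the copies attached to $P_{\ell-1}$, and let $\bar\delta_\ell$ be their mean. The conditional probability that $T$ misses $P_\ell$ is
$$
\eta_\ell=\frac{(b\bar\delta_\ell)^2-\sum_i\delta_i^2}{b(b-1)}\ge\big([\bar\delta_\ell-1/b]^+\big)^2 .
$$
The conditional probability that a uniform vertex of stage $\ell$ lies outside $T$ is at most $\alpha+2\bar\delta_\ell$, and hence at most $\alpha+2\sqrt{\eta_\ell}+2/b$. Therefore
$$
\nu\le\alpha+\frac2b+\frac2\tau\sum_{\ell=1}^\tau\mathbb E\big[I_\ell\sqrt{\eta_\ell}\,\big].
$$
The quantity $\mathbb E[I_\ell\eta_\ell]$ is the probability that $P_\ell$ is the first of $P_1,\dots,P_\tau$ that $T$ misses. These probabilities sum to $\delta$, so the Cauchy–Schwarz inequality gives (11).

For $\mathcal B_0$ we have $\nu=0$. Apply (11) with $\tau=b$, and use $2\sqrt{\delta/b}\le\delta+1/b$. By induction, $\nu\le3d/b+\delta$ in every copy of $\mathcal B_d$. Finally, apply (11) to $\mathcal B_{d-1}$ with $\tau=b^2$. For $\mathcal B_d^*$ this gives $\nu\le3(d-1)/b+4/b=(3d+1)/b$. ∎
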